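# Three Idle Weights Give Boolean Logic an Error Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boolean logic optimizer discounts its accumulators by the fraction of weights that did not flip. We ask whether this lets *idle* weights, on which the loss does not depend, prevent the other weights from converging. Under Gaussian noise, for any loss without other ties and any constant learning rate, the averaged error has exact order $1/T$, $1/\sqrt T$ or $1/\log T$ with zero, one or two idle weights. With three or more it stays bounded away from zero. Without the discount the order is always $1/T$. The floor can be very high: three idle weights among $d$ can take the long-run accuracy of a Boolean neuron from optimal to chance level.

## 1 Introduction

One-bit weights make a network cheap to store and to run, and Boolean Logic (Nguyen, 2023; Nguyen et al., 2024) trains them without latent real weights. The task is
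$$\min_{w\in\mathbf Q} f(w),\qquad \mathbf Q=\{\pm1\}^d,\quad d\ge2, \tag{1}$$
with $f$ differentiable on $\mathbb R^d$. Every function on $\mathbf Q$ is covered through its multilinear extension. For that extension $2w_i\partial_if(w)=f(w)-f(w^{(i)})$, where $w^{(i)}$ is $w$ with weight $i$ flipped. Since the gradient need not vanish at any vertex, we measure the error by the squared projected gradient
$$\mathcal G(w)=\sum_{i=1}^d\big(w_i\,\partial_if(w)\big)_+^2. \tag{2}$$
The optimizer receives a noisy signal $q_t$ for $\nabla f(w_t)$ and runs as follows.

> **Algorithm 1: Boolean optimizer for one layer.**
> Input: learning rate $\eta>0$, threshold $\theta\ge0$, weights $w_0$. Set $e_0=0$. For $t=0,1,\dots$:
> 1. Set $m_t=e_t+\eta q_t$ and $F_t=\{i: w_{t,i}m_{t,i}>\theta\}$.
> 2. Obtain $w_{t+1}$ by flipping the weights in $F_t$.
> 3. Set $\beta_t=1-|F_t|/d$.
> 4. Set $e_{t+1,i}=0$ for $i\in F_t$, and $e_{t+1,i}=\beta_t m_{t,i}$ otherwise.

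With $\theta=0$ this is the weight update in Algorithm 1 of Leconte (2024). The error-feedback abstraction analysed in that paper is the case $\theta=1$ with $\beta_t$ replaced by $1$.

The known guarantee for Boolean Logic bounds the averaged squared gradient up to an error floor (Leconte, 2024; Nguyen et al., 2024). Floors also appear for other quantized methods (Li et al., 2017; Nikdan et al., 2026), and Li et al. show that the stationary law of stochastic rounding fails to concentrate on minimizers. Tran (2026) proves finite-time convergence for greedy single flips with exact signals. Eamaz (2027) studies when straight-through SGD comes to rest. For Algorithm 1 with noisy signals, we know of no published lower bound and no published rate without a floor.

Call a weight *idle* if $f$ does not depend on it, and *active* otherwise. The weight of an irrelevant feature in a linear model is an example. An idle weight still receives noise, so it keeps flipping, and each flip erases a fraction $1/d$ of every other accumulator. **Can a few idle weights stop all the others from converging?** We show that two cannot and three do, whatever the dimension and the learning rate.

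The number three has a classical source. Among $k$ independent centered random walks, the first to reach a level does so in finite mean time exactly when $k\ge3$ (Lindenberg et al., 1980). Biroli et al. (2025) use this to obtain a stationary state for more than two Brownian particles that are all reset when one hits a threshold. In their model every hit restarts the whole system. In ours a flip only shrinks the other accumulators, and their drifts depend on the current weights through a non-convex loss.

## 2 Random Walk Abstraction of Algorithm 1

Write $q_t=\nabla f(w_t)+\sigma\zeta_t$ with $\sigma>0$, and set
$$h=\frac{\theta}{\eta\sigma},\qquad a_{t,i}=\frac{w_{t,i}e_{t,i}}{\eta\sigma},\qquad r_i(w)=\frac{w_i\partial_if(w)}{\sigma},\qquad \xi_{t,i}=w_{t,i}\zeta_{t,i}.$$
We call $a_{t,i}\le h$ the *pressure* on weight $i$, and $X_t=(w_t,a_t)$ the state. Algorithm 1 becomes
$$b_t=a_t+r(w_t)+\xi_t,\qquad F_t=\{i:b_{t,i}>h\},\qquad a_{t+1,i}=\beta_t\,b_{t,i}\mathbf 1_{\{i\notin F_t\}}. \tag{3}$$
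Between flips, the pressures are random walks with drift $r(w_t)$. Throughout, $\|\cdot\|$ is the maximum norm, and
$$S_t=\sum_{s<t}\xi_s,\qquad G=\max_{w\in\mathbf Q}\|r(w)\|,\qquad \Gamma=\max_{w\in\mathbf Q}\|r(w)\|_2 .$$
Unrolling (3) gives $a_{t,i}=P_0a_{0,i}+\sum_{s<t}P_s(r_i(w_s)+\xi_{s,i})$, where $0\le P_0\le\dots\le P_{t-1}\le1$ and $P_0\le\beta_0$. Summation by parts then gives, from any initial state and for $t\ge1$,
$$|a_{t,i}|\le\beta_0|a_{0,i}|+t\max_w|r_i(w)|+2\max_{s\le t}|S_{s,i}|. \tag{4}$$

Let $k$ be the number of idle weights and $J$ the set of active ones. The analysis uses three notions.

- The **active system** is recursion (3) on the coordinates in $J$ alone, with $\beta_t=1-|F_t\cap J|/d$. The active weights follow it until an idle weight flips.
- If $k\ge1$, fix a set $I$ of $\ell=\min(k,3)$ idle weights. A state is a **contact** if $a_i\ge0$ for some $i\in I$. The initial state is a contact, and so is the state after any flip in $I$.
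- The **depth** of weight $i$ is $x_i=h-a_i\ge0$. A bar denotes an average over all $d$ weights. With $\kappa=3h+2$, a state is **hot** if $\bar x\le4\kappa$ and **cold** otherwise.

## 3 Non-convex analysis

We determine the rate of Algorithm 1 for every $k$, and then the size of the floor when $k\ge3$.

### 3.1 Preliminaries

**A. 1.** *Gaussian Signal:* The vectors $\zeta_t$ are independent with law $\mathcal N(0,\mathrm{Id})$.

**A. 2.** *No Other Ties:* The set $J$ is nonempty. For all $j\in J$ and $w\in\mathbf Q$, the numbers $w_j\partial_jf(w)$ and $f(w)-f(w^{(j)})$ are nonzero and have the same sign.

For a multilinear $f$, A.2 only asks that flipping an active weight changes the loss. Under A.2, $\mathcal G(w)=0$ exactly when $w$ is a *local minimum*, meaning that no single flip lowers $f$.

**Theorem 3.1.** *Assume A.1 and A.2. For all $\eta>0$, $\theta\ge0$ and $w_0\in\mathbf Q$,*
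$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal G(w_t)\;\asymp\;\begin{cases}1/T,&k=0,\\ 1/\sqrt T,&k=1,\\ 1/\log T,&k=2,\\ 1,&k\ge3,\end{cases}$$
*where $\asymp$ means equality up to positive factors independent of $T\ge2$. If $k=0$, the weights settle at a local minimum after a time of finite mean. If $k\ge1$, they almost surely visit every vertex infinitely often.*

*If $\beta_t$ is replaced by $1$, then for every $k$ the active weights settle at a local minimum in finite mean time, and the order is $1/T$.*

**Theorem 3.2.** *Assume A.1 and $k\ge3$. The law of $w_t$ converges to a limit $\pi_w$. There are $c_0,C>0$, depending only on $h$, such that $G\le c_0/\log d$ implies*
$$\mathrm{KL}\big(\pi_w\,\|\,\mathrm{Unif}(\mathbf Q)\big)\le C(\Gamma^2+\log d)\log d. \tag{5}$$

The right side of (5) is $O(d/\log d)$, and it is $O(\log^2d)$ when $\Gamma$ is bounded. A law that determined the active weights would have divergence at least $(d-k)\log2$.

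**Corollary 3.3.** *Let the label $\mathsf y$ be a uniform sign and the input be $\mathsf x\sim\mathcal N(\mathsf y\mu,\mathrm{Id})$, where $\mu$ has $k<d$ zero entries and its other entries are $\pm M/\sqrt d$. Train the neuron $\operatorname{sign}\langle w,\mathsf x\rangle$ by Algorithm 1 on the loss $-\mathsf y\langle w,\mathsf x\rangle$, with one fresh example per step. For fixed $M>0$ and $h$, the long-run average of the expected test accuracy is*
$$\Phi\big(M(1-k/d)\big)\ \text{ if }k\le2,\qquad\qquad \tfrac12+O\big(\log d/\sqrt d\big)\ \text{ if }k\ge3,$$
*where $\Phi$ is the standard normal distribution function. The first value is optimal on $\mathbf Q$.*

For $M=3$ and large $d$, the third irrelevant feature thus lowers the long-run accuracy from about 99.9% to about 50%.

*Remark 3.4.* We do not use the compressor, bounded accumulator or stochastic flipping assumptions of Leconte (2024). Our noise assumption is stronger than the bounded variance assumed there.

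*Remark 3.5.* The constants in Theorem 3.1 can be very large. The initial state is hot, and Lemmas 3.9 and 3.11 below hold for every $k$. So for small $G$ and large $d$, the law of $w_t$ satisfies (5) whenever $C\log d\le t\le e^{cd}$. The number of idle weights decides whether this failure is temporary or permanent.

From now on A.1 is in force, so the $\xi_t$ are independent standard Gaussian vectors. We use two standard facts about a scalar standard Gaussian walk $\Sigma_t$. For $z\ge0$ and $t\ge1$ (Lawler and Limic, 2010, Section 5.1),
$$c\,t^{-1/2}\le\mathbb P\Big(\max_{s\le t}\Sigma_s\le z\Big)\le C(1+z)\,t^{-1/2}. \tag{6}$$
For $\gamma>0$, the exponential martingale gives
$$\mathbb P\Big(\sup_s(\Sigma_s-\gamma s)>z\Big)\le e^{-2\gamma z},\quad\text{and this probability is less than $1$ even at }z=0. \tag{7}$$
Under A.2 we take $\gamma=\min_{j\in J,\,w}|r_j(w)|>0$. Unless stated otherwise, the constants $c,C>0$ may depend on $f,d,\sigma,h$, but not on time or on the starting state.

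Our first lemma shows that the active weights settle when left alone. Step 1 of its proof adapts the inertia argument of Marden et al. (2009).

**Lemma 3.6.** *Assume A.2. Start the active system from any weights $w$ and pressures $y\le h$, and let $L$ be the first time from which it makes no flip. Then $\mathbb EL^2\le C(1+\|y\|)^2$, and the final vertex is a local minimum. The same holds with $\beta_t\equiv1$.*

*Proof.* Cut time into *sojourns*, each ending with a step at which some weight flips. Let $N$ count the finite sojourns, and let $N_s$ count those of finite length at least $s$. A sojourn starting at $(w,y)$ has length $\min_j\tau_j$, where $\tau_j$ is the first passage above $h$ of the walk $Y^j_t=y_j+r_j(w)t+S_{t,j}$. These walks are independent. A walk with positive drift crosses almost surely, so an infinite sojourn takes place at a local minimum.

Say that a sojourn ends in a *descent* if exactly one weight $j$ flips and $r_j(w)>0$. By A.2, a descent lowers $f$.

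*Step 1: $N$ has a geometric tail, uniformly in the starting state.* By (7), with probability at least $c$ no walk with negative drift ever crosses. Consider separately the walks with positive drift. At each step up to their first crossing, each stays below $h$ with conditional probability at least $\Phi(-G)$. So the conditional probability that exactly one crosses is at least $\Phi(-G)^d$ times the probability that some walk crosses.

Summing over time, a sojourn is infinite or ends in a descent with probability at least $c$. There cannot be $2^d$ consecutive descents, and the claim follows. In particular, a union bound over the starting times of all sojourns costs only a factor $1+\mathbb EN\le C$.

*Step 2: $\varepsilon_s:=\sup_{w,y}\mathbb P(N_s\ge2^d)\to0$ as $s\to\infty$.* Let $E_s$ be the event that the first sojourn has finite length at least $s$. Fix $R>0$, and call a descent *clean* if all the other walks are at most $-R$ when it happens. If $E_s$ holds without a clean descent, then some $j$ has $s\le\tau_j<\infty$ and one of the following occurs.

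- Its drift is negative. This has probability at most $\mathbb P(\sup_{t\ge s}(\Sigma_t-\gamma t)>0)$.
- Some $i\ne j$ has $Y^i_{\tau_j-1}\le h$ and $Y^i_{\tau_j}>-R$. Given $\tau_j=t$, the density of $Y^i_{t-1}$ is at most $(t-1)^{-1/2}$. So for each pair $i,j$ this has probability at most $(h+R+G+1)/\sqrt{s-1}$.

Both bounds tend to zero as $s\to\infty$, uniformly in $(w,y)$.

Let $\mathrm{ht}(w)<2^d$ be the length of the longest path from $w$ along which each single flip lowers $f$. Put $p_s(w)=\sup_y\mathbb P(E_s,\ N_s>\mathrm{ht}(w))$. We show $p_s(w)\to0$ by induction on $\mathrm{ht}(w)$. At height zero no descent is possible, so the bounds above suffice.

Otherwise, suppose a clean descent flips $j$ and leads to $v=w^{(j)}$, and restart the clock. The pressure on $j$ is zero. All other pressures are at most $-R/2$, because a single flip has $\beta_t\ge1/2$. If only $j$ were allowed to flip, the system would alternate between $v$, where $j$ has negative drift, and $w$, where it has positive drift. By (7) it would settle at $v$ at a finite time $L'$, whose law depends only on $(w,j)$.

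Fix $s'\le s$. During $2s'$ steps the true system agrees with this restricted one, except with a probability $\delta(R,s')$ that tends to zero as $R\to\infty$. Indeed, while only $j$ flips, the other pressures at time $t$ are at most $-2^{-t-1}R+\sum_{u<t}(G+\|\xi_u\|)$.

Suppose they agree and $L'<s'$. Then the sojourns between the descent and $L'$ are shorter than $s'$, and the one starting at $L'$ is at $v$ and has length at least $s'$. If also $N_s>\mathrm{ht}(w)$, then from $L'$ on there are more than $\mathrm{ht}(v)$ finite sojourns of length at least $s'$. The union bound of Step 1 gives
$$\limsup_{s\to\infty}p_s(w)\le\max_j\mathbb P(L'\ge s')+\delta(R,s')+C\max_{v:\,\mathrm{ht}(v)<\mathrm{ht}(w)}p_{s'}(v).$$
Letting $R\to\infty$ and then $s'\to\infty$ completes the induction. The same union bound gives $\varepsilon_s\le C\max_wp_s(w)\to0$. By the strong Markov property, $\mathbb P(N_s\ge n2^d)\le\varepsilon_s^n$.

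*Step 3: duration.* By (7), $Z=\sup_t(\|S_t\|-\gamma t/4)$ has an exponential tail. Put $H=1+\|y\|+Z$. By (4), the pressures $y_u$ at time $u$ satisfy $\|y_u\|\le C(u+H)$. Consider a finite sojourn from time $u$ to time $u'$, ended by a flip of $j$. According as the drift of $j$ is negative or positive,
$$h<y_{u,j}-\gamma(u'-u)+\tfrac\gamma2u'+2Z\qquad\text{or}\qquad y_{u,j}+\gamma(u'-1-u)-\tfrac\gamma2u'-2Z\le h.$$
In both cases $u'+H\le C_0(u+H)$, with $C_0\ge1$ independent of $s$. Use this for the sojourns of length at least $s$, and use $u'\le u+s$ for the others. We get $L\le C_0^{N_s}(H+sN)$. By Step 2 we can fix $s$ so that $\mathbb EC_0^{4N_s}\le C$. The Cauchy–Schwarz inequality and Step 1 finish the proof. ∎

Now let $k\ge1$, and let $0=t_0<t_1<\cdots$ be the contact times. Define $K_T$ and a probability measure $\nu_T$ on contacts by
$$K_T=\mathbb E\,\#\{n:t_n<T\},\qquad \nu_T(V)=\frac1{K_T}\,\mathbb E\sum_{n:\,t_n<T}V(X_{t_n}).$$
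For the chain started at a contact, let $\tau\ge1$ be the next contact time. If $V\ge0$ has polynomial growth and vanishes at $a=0$, then
$$\mathbb E_XV(X_\tau)\le(1-\delta)V(X)+A\ \text{ for all contacts }X\quad\Longrightarrow\quad\nu_T(V)\le A/\delta. \tag{8}$$
This follows by taking expectations in $\sum_{t_n<T}V(X_{t_n})\le\sum_{t_n<T}V(X_{t_{n+1}})$.

The next lemma controls the gaps between contacts. It does not need A.2.

**Lemma 3.7.** *Let $k\ge1$. For all integers $T,t,R\ge1$,*
$$\nu_T(\|a\|>R)\le Cd^2R^{-1/4},\qquad\mathbb P_{\nu_T}(\tau>t)\le Cd^8\,t^{-\ell/2},$$
*where $C$ depends only on $h$ and on an upper bound for $G$.*

*Proof.* Start at a contact $(w,a)$. On $\{\tau>t\}$ the pressures in $I$ are negative at times $1,\dots,t$, and discounting can only raise a negative pressure. Hence $a_i+S_{s,i}\le a_{s,i}<0$ for $i\in I$ and $1\le s\le t$. One of these $a_i$ is nonnegative. By independence and (6),
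$$\mathbb P(\tau>t)\le Ct^{-1/2}\Big(\frac{1+\|a_I\|}{\sqrt t}\Big)^{\alpha}\qquad\text{for all }0\le\alpha\le\ell-1. \tag{9}$$
The weight with $a_i\ge0$ flips at once with probability at least $\Phi(-h)$. So $\mathbb E\beta_0^{q}\le1-c/d$ for all $q\ge1/4$.

We have $\|a_\tau\|\le\beta_0\|a\|+Y$ with $Y=\sum_{s<\tau}(G+\|\xi_s\|)$. By Wald's identity and (9) with $\alpha=0$,
$$\mathbb P(Y>n)\le\mathbb P(\tau>n)+(G+d)\,\mathbb E(\tau\wedge n)/n\le Cd\,n^{-1/2}.$$
Therefore
$$\mathbb E\|a_\tau\|^{1/4}\le(1-c/d)\|a\|^{1/4}+Cd. \tag{10}$$
The first bound follows from (8) and Markov's inequality.

For $\ell=1$ the second bound is (9). Otherwise put $q=\ell-1\in\{1,2\}$, and view $S$ as a Brownian motion at integer times. The Burkholder–Davis–Gundy inequality and (9) with $\alpha=q-\frac12$ give
$$\mathbb E\max_{s\le\tau}\|S_{s,I}\|^q\le C\,\mathbb E\tau^{q/2}\le C(1+\|a_I\|)^{q-1/2}.$$
By (4) and the inequalities of Minkowski and Young, with $\delta=c/d$,
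$$\big(\mathbb E\|a_{\tau,I}\|^q\big)^{1/q}\le(1-2\delta)\|a_I\|+C(1+\|a_I\|)^{3/4}\le(1-\delta)\|a_I\|+Cd^3.$$
Convexity yields $\mathbb E\|a_{\tau,I}\|^q\le(1-\delta)\|a_I\|^q+\delta(Cd^3/\delta)^q$. So $\nu_T(\|a_I\|^q)\le Cd^8$ by (8). Integrating (9) with $\alpha=q$ against $\nu_T$ gives the second bound. ∎

A long stay at a local minimum makes the active pressures very negative, which could delay later corrections. These pressures, however, line up along the drift vector, and discounting preserves that direction. We use this to charge only a bounded error to each contact.

**Lemma 3.8.** *Assume A.2 and $k\in\{1,2\}$. Then $\sum_{t<T}\mathbb P(\mathcal G(w_t)>0)\le CK_T$.*

*Proof.* Write $y=a_J$ and $\Lambda=1+G/\gamma$, and define
$$B=\min_{u\ge0}\|y-u\,r_J(w)\|,\qquad W=\min(\|y\|,\Lambda B).$$
Then $B\le W$, and $W$ is positively homogeneous and $\Lambda$-Lipschitz in $y$. The minimizing $u$ satisfies $\|y\|\le B+uG$, and $u\gamma\le B+|y_j|$ for every $j\in J$. If some $r_j(w)>0$, it also satisfies $u\gamma\le B+h$. Hence
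$$\|y\|\le W+\Lambda\min_j|y_j|,\qquad\text{and}\qquad\|y\|\le W+\Lambda h\ \text{ if }\mathcal G(w)>0. \tag{11}$$

Start at a contact with $a_i\ge0$, $i\in I$. Run the active system from the same state with the same noise, mark its variables with a tilde, and let $L$ be its settling time. We claim that
$$\mathbb EL\le C(1+W_0). \tag{12}$$
If $\mathcal G(w)>0$, this follows from Lemma 3.6 and (11). Otherwise all active drifts are negative. Put $z=\min_j|y_j|$. Since $h-y_j\ge z-h$, (7) gives $\mathbb P(L>0)\le Ce^{-2\gamma z}$. By Cauchy–Schwarz, Lemma 3.6 and (11), $\mathbb EL\le C(1+W_0+\Lambda z)e^{-\gamma z}$. This proves (12).

Let $\tau'=\min\{t\ge1:S_{t,i}\ge0\}$. It is independent of the active system, and $\tau\le\tau'$ by the argument for (9). No idle weight flips before step $\tau-1$, so the active weights agree with $\tilde w$ up to time $\tau$. By (6) and (12),
$$\mathbb E\,\#\{t<\tau:\mathcal G(w_t)>0\}\le\mathbb E(\tau'\wedge L)\le C\,\mathbb E\sqrt L\le C\sqrt{1+W_0}. \tag{13}$$
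It remains to show that $\nu_T(\sqrt W)\le C$.

Each step satisfies $\tilde W_{t+1}\le\tilde W_t+C(1+\|\xi_t\|)$. Without a flip this is the Lipschitz property. If $j$ flips, then $|\tilde y_{t,j}|\le h+G+\|\xi_t\|$, and we combine (11) with $\tilde W_{t+1}\le\|\tilde y_t\|+G+\|\xi_t\|$. So $\Delta_t=\max_{s\le t}(\tilde W_s-W_0)$ satisfies $\mathbb E\Delta_t\le Ct$.

We bound $\Delta_t$ a second time. For $s\le L$, the one-step inequality gives $\tilde W_s\le W_0+C(L+Z')$, where $Z'=\sup_n\sum_{u<n}(\|\xi_u\|-d)$. This variable is integrable, being the maximum of a walk with negative drift and finite variance. For $s>L$ the drift lies along the ray that defines $B$, so
$$\tilde W_s\le\Lambda\tilde B_s\le\Lambda\big(\tilde W_L+\|S_s-S_L\|\big).$$
With (12), this gives $\mathbb E\Delta_t\le C(1+W_0)\sqrt t$. The geometric mean of the two bounds is $\mathbb E\Delta_t\le C(1+W_0)^{1/2}t^{3/4}$.

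Finally, $y_\tau=\lambda\tilde y_\tau$, where $\lambda=(d-|F_{\tau-1}|)/(d-|F_{\tau-1}\cap J|)\le1$. On $\{\xi_{0,i}>h\}$ we have $\tau=1$ and $\lambda\le1-1/d$. Since $W_\tau\le\lambda W_0+\Delta_{\tau'}$, independence and Jensen's inequality give
$$\mathbb E\sqrt{W_\tau}\le(1-2c)\sqrt{W_0}+C(1+W_0)^{1/4}\,\mathbb E(\tau')^{3/8}\le(1-c)\sqrt{W_0}+C.$$
Now apply (8), and sum (13) over the contacts before $T$. ∎

The remaining lemmas serve Theorem 3.2. They do not use A.2, and their constants depend only on $h$. Consider one step of (3) with any drift satisfying $\|r\|\le1$, and mark the new depths with a prime. Put
$$\phi=|F|/d,\qquad \chi_i=-\xi_i+(b_i-h-2)\mathbf 1_{\{i\in F\}}.$$
Given $i\in F$, the overshoot $b_i-h$ is the excess of a standard Gaussian over the level $x_i-r_i\ge-1$. The mean excess decreases with the level and is less than $2$ at level $-1$. So, given the past, the $\chi_i$ are independent, have nonpositive means, and satisfy $|\chi_i|\le2+2|\xi_i|$.

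We have $x_i'=(1-\phi)z_i+\phi h$, where
$$z_i=h-b_i\mathbf 1_{\{i\notin F\}}=x_i-r_i+\chi_i+(h+2)\mathbf 1_{\{i\in F\}}\ge0.$$
Thus $x_i'\le z_i+\phi h$ and $(1+\phi)\bar x'\le\bar z+2\phi h$. For every set $\mathcal P$ of weights, it follows that
$$\sum_{i\in\mathcal P}x_i'\le\sum_{i\in\mathcal P}(x_i-r_i+\chi_i)+\kappa|F|,\qquad \bar x'\le\bar x-\bar r+\bar\chi-\phi(\bar x'-\kappa). \tag{14}$$

**Lemma 3.9.** *Let $p=\Phi(-8\kappa-1)/4$ and $G\le p$. There is $c_1>0$ such that, from a hot state, with probability at least $1-2e^{-c_1d}$ we have $\phi\ge p$ and the next state is hot.*

*Proof.* At least half of the depths are at most $8\kappa$, so $\mathbb E\phi\ge2p$. Hoeffding's inequality for sub-Gaussian variables gives $\phi\ge p$ and $\bar\chi\le p$ with the stated probability. On this event, $\bar x'>4\kappa$ and (14) would give $\bar x'\le4\kappa+2p-3\kappa p<4\kappa$, a contradiction. ∎

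Leaving the hot set is therefore exponentially unlikely in $d$. For small gradients, returning to it from a contact is much more likely.

**Lemma 3.10.** *Let $0<g\le1/3$ and $G\le g$, and let $m\ge1$ be an integer. From a contact with $\bar x\le2^m\cdot4\kappa$, the chain becomes hot within $\lceil92\kappa md/g\rceil$ steps with probability at least $\frac14e^{-184\kappa mgd}$.*

*Proof.* We build a tilted law $\mathbb P'$ in $m$ stages, indexed by $D=2^m\cdot4\kappa,\dots,16\kappa,8\kappa$. Stage $D$ starts with $\bar x\le D$ and lasts until $\bar x\le D/2$. It may be empty. At its start, let $\mathcal P$ consist of the $n_D=\lceil8\kappa d/D\rceil\le d$ weights of smallest depth. During the stage, add $2g$ to the mean of the noise on $\mathcal P$. All drifts then lie in $[-g,3g]$, and those on $\mathcal P$ are at least $g$.

Consider the potential
$$\Psi=\sum_{i\in\mathcal P}x_i+\frac{4\kappa d}D\,\bar x.$$
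Apply (14) with the tilted drifts. Up to terms of nonpositive conditional mean, the increment of $\Psi$ is at most
$$-n_Dg+\frac{4\kappa d}Dg+|F|\Big(\kappa-\frac{4\kappa}D(\bar x'-\kappa)\Big)\le-\frac{n_Dg}2+2\kappa|F|\Big(1-\frac{2\bar x'}D\Big).$$
The last term is nonpositive except at the final step of the stage, where it is at most $2\kappa d$. Let $\rho_D$ be the length of the stage. Optional stopping and Fatou's lemma give
$$\tfrac12n_Dg\,\mathbb E'\rho_D+\mathbb E'\Psi_{\rm end}\le\mathbb E'\Psi_{\rm start}+2\kappa d.$$

Write $\underline x=\min_ix_i$, so that $\Psi_{\rm end}\ge\underline x_{\rm end}$. At the start, $\sum_{\mathcal P}x_i$ equals $\underline x_{\rm start}$ if $n_D=1$, and is at most $n_DD\le16\kappa d$ otherwise. Hence
$$\tfrac12n_Dg\,\mathbb E'\rho_D\le\mathbb E'\underline x_{\rm start}-\mathbb E'\underline x_{\rm end}+22\kappa d.$$
These bounds telescope, and $\underline x\le h$ at a contact. So $\sum_Dn_D\mathbb E'\rho_D\le46\kappa md/g$.

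By Markov's inequality, the event $E$ in the statement has $\mathbb P'(E)\ge1/2$. By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le2g^2\sum_Dn_D\mathbb E'\rho_D\le92\kappa mgd.$$
The claim follows from $\mathrm{KL}(\mathbb P'\|\mathbb P)\ge\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. ∎

The last lemma shows that a hot system retains little information about the loss.

**Lemma 3.11.** *Let $G\le p$. There is an integer $n\le C\log d$ such that, from every hot state, the law $\varrho$ of $w_n$ satisfies $\mathrm{KL}(\varrho\|\mathrm{Unif}(\mathbf Q))\le C(\Gamma^2+\log d)\log d$.*

*Proof.* We use Theorem 1.3 of Hairer and Mattingly (2011). Suppose a Markov kernel $P$ and a function $V\ge0$ satisfy $PV\le(1-p)V+K$. Suppose also that $P(X,\cdot)\ge\alpha\nu$ on $\{V\le R\}$, for some $\alpha>0$, probability measure $\nu$ and $R>2K/p$. Then $P$ contracts the distance $\int(1+\lambda V)\,\mathrm d|\mu_1-\mu_2|$ by a factor less than $1$. This factor and $\lambda>0$ depend only on $p,K,R,\alpha$.

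First consider one weight with zero drift and prescribed factors $\beta_t\in[0,1-p]$. Its two-step kernels satisfy the drift condition with $V=|a|$ and $K=2$. From $|a|\le R$ they reach $(+1,0)$ with probability at least $c(R)$, uniformly in the factors. Indeed, the weight can flip twice if its sign is $+1$, and otherwise it can land in $b\in[-1,0]$ and then flip.

The chains started at $(w,a)$ and $(-w,a)$ have opposite signs in law, so the contraction gives $|\mathbb Ew_n|\le C(1+|a|)e^{-cn}$ for even $n$. In a hot state every $|a_i|$ is at most $Cd$. We can thus fix $n\le C\log d$ so that this bias is at most $1/d$. For $d$ independent weights of this kind, every vertex then has probability at most $2^{-d}(1+1/d)^d\le e\,2^{-d}$.

Let $\mathbb P_0$ be the law of $n$ steps of (3) with $r\equiv0$. Let $E$ be the event that $\beta_t\le1-p$ for all $t<n$. There are at most $(d+1)^n$ possible sequences of factors. On the event that a given sequence occurs, the process coincides with the one in which that sequence is prescribed. So
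$$\mathbb P_0(w_n=v,\ E)\le e\,(d+1)^n2^{-d}\qquad\text{for all }v\in\mathbf Q.$$

For the true law $\mathbb P$, the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le n\Gamma^2/2$, and Lemma 3.9 gives $\mathbb P(E^c)\le2ne^{-c_1d}$. Apply the Donsker–Varadhan inequality $\mathbb E\psi\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^\psi$ to $\psi=\mathbf 1_E\log(2^d\varrho(w_n))$. We obtain
$$\mathrm{KL}(\varrho\|\mathrm{Unif}(\mathbf Q))\le\mathbb E\psi+d\,\mathbb P(E^c)\le\frac{n\Gamma^2}2+\log\big(1+e(d+1)^n\big)+2nd\,e^{-c_1d},$$
which is the claimed bound. ∎

### 3.2 Proof of Theorem 3.1

*Proof.* Gaussian noise has the following property.

**(P)** For every $R$ there is $c>0$ such that, from any state with $\|a\|\le R$ and for any set $F$, with probability at least $c$ the next step flips exactly $F$ and has $b_i\in[-1,0)$ for all $i\notin F$.

Suppose first that $k=0$, or that $\beta_t$ is replaced by $1$. Then Lemma 3.6 applies to the active weights and gives $\sum_t\mathbb E\mathcal G(w_t)\le C\,\mathbb EL<\infty$. By A.2 some vertex has $\mathcal G>0$, so $\mathbb E\mathcal G(w_1)>0$ by (P). Hence the order is $1/T$.

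Now consider Algorithm 1 with $k\ge1$. The sum $\sum_{t_n<T}\min(t_{n+1}-t_n,T)$ lies between $T$ and $2T$. Therefore
$$T\le K_T\,\mathbb E_{\nu_T}(\tau\wedge T)\le2T. \tag{15}$$
Put $M_T=\sum_{t=1}^Tt^{-\ell/2}$. Lemma 3.7 gives $\mathbb E_{\nu_T}(\tau\wedge T)\le CM_T$. It also gives an $R$ such that $\nu_T(\|a\|\le R)\ge1/2$ for all $T$.

We claim that $\mathbb E_{\nu_T}(\tau\wedge T)\ge cM_T$ as well. For $k\ge3$ this is trivial, because $M_T$ is bounded. For $k\le2$, start from $\|a\|\le R$. By (P), with probability at least $c$ one step reaches a minimizer of $f$ by flipping only active weights, and leaves all idle pressures negative.

From there, by (7), with probability at least $c$ no active walk ever crosses $h$. Independently, by (6), the idle walks stay negative for $t$ steps with probability at least $ct^{-k/2}$. So $\mathbb P_{\nu_T}(\tau>t)\ge ct^{-k/2}$, which proves the claim. By (15),
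$$K_T\asymp T/M_T.$$

Apply (P) at the contacts with $\|a\|\le R$. This gives $\sum_{t<T}\mathbb P(w_t=v)\ge cK_{T-1}$ for every vertex $v$, and hence $\sum_{t<T}\mathbb E\mathcal G(w_t)\ge cT/M_T$. The matching upper bound is Lemma 3.8 for $k\le2$, and is trivial for $k\ge3$. Since $M_T\asymp\sqrt T$, $\log T$, $1$ for $\ell=1,2,3$, the rates follow.

Finally, (10) gives $\sup_n\mathbb E\|a_{t_n}\|^{1/4}<\infty$. By Fatou's lemma, $\liminf_n\|a_{t_n}\|<\infty$ almost surely. By (P) and the conditional Borel–Cantelli lemma, every vertex is visited infinitely often. ∎

### 3.3 Proof of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Lemma 3.7, (15) and (P) do not use A.2. They show that the expected number of times $t<T$ with $\|a_t\|\le R$ grows linearly in $T$, for some $R\ge1$. From such a state the chain reaches $X_0=(w_0,0)$ in two steps with probability bounded below: it moves to $-w_0$ and then flips every weight.

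By the elementary renewal theorem, the return time to $X_0$ has finite mean. It takes both values $2$ and $3$ with positive probability. So the chain is an aperiodic regenerative process with finite mean cycle length, and its law converges in total variation to an invariant law $\pi$ (Asmussen, 2003, Chapter VI).

From here on, constants depend only on $h$. We may assume that $d$ is large, since the divergence in (5) is always at most $d\log2$. Then $g=c_0/\log d\le p$.

A gap of length $\tau$ between contacts contains at most $(\tau-t)_+$ windows of $t+1$ consecutive times without a contact. Taking time averages in Lemma 3.7 and using $K_T\le T$, we get
$$\mathbb P_\pi(\text{no contact in }[0,t])\le Cd^8t^{-1/2},\qquad\pi(\text{contact},\ \|a\|>d^{100})\le Cd^{-23}. \tag{16}$$

Let $\mathcal C$ be the set of cold contacts with $\|a\|\le d^{100}$. Under $\pi$, a step from cold to hot has the same probability as a step from hot to cold. By Lemma 3.9 this probability is at most $2e^{-c_1d}$. Lemma 3.10 applies on $\mathcal C$ with $m=\lceil100\log_2d\rceil$ and gives
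$$\pi(\mathcal C)\cdot\tfrac14e^{-184\kappa mgd}\le\lceil92\kappa md/g\rceil\cdot2e^{-c_1d}.$$
Choose $c_0$ so small that $184\kappa mg\le c_1/4$. Then $\pi(\mathcal C)\le e^{-c_1d/2}$ for large $d$.

Take $t=d^{20}$. If $X_t$ is cold, then one of the following holds during $[0,t]$:

- there is no contact;
- there is a contact with $\|a\|>d^{100}$;
- the chain visits $\mathcal C$;
- the chain steps from hot to cold.

By stationarity and (16),
$$\pi(\text{cold})\le Cd^{-2}+(d^{20}+1)\big(Cd^{-23}+e^{-c_1d/2}+2e^{-c_1d}\big)\le1/d.$$

Now $\pi_w$ is the mixture, over starting states drawn from $\pi$, of the laws of $w_n$, with $n$ as in Lemma 3.11. That lemma bounds the divergence for hot starting states, and it is at most $d\log2$ for cold ones. Convexity of relative entropy gives (5). ∎

*Proof of Corollary 3.3.* Here $f(w)=-\langle w,\mu\rangle$ and $q_t=-\mathsf y_t\mathsf x_t$. So A.1 and A.2 hold with $\sigma=1$, $G=M/\sqrt d$ and $\Gamma\le M$. The accuracy of $w$ is $\Phi(\langle w,\mu\rangle/\sqrt d)$. Every local minimum is global and has accuracy $\Phi(M(1-k/d))$, so Theorem 3.1 settles the case $k\le2$.

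For $k\ge3$ and large $d$, Theorem 3.2 applies. Under the uniform law, $\mathbb Ee^{\lambda|\langle w,\mu\rangle|}\le2e^{\lambda^2M^2/2}$. The Donsker–Varadhan inequality, optimized over $\lambda>0$, gives
$$\mathbb E_{\pi_w}|\langle w,\mu\rangle|\le M\sqrt{2\,\mathrm{KL}(\pi_w\|\mathrm{Unif}(\mathbf Q))+2\log2}=O(\log d).$$
The claim follows because $\Phi$ is Lipschitz. ∎

## 4 Conclusion

Under A.1 and A.2, the projected gradient of Boolean Logic has an error floor exactly when the layer has at least three idle weights. The floor comes from the discount $\beta_t$: the error-feedback abstraction, which omits it, reaches a local minimum in finite mean time at every constant learning rate. With small gradients, three idle weights suffice to keep restarting a regime in which a constant fraction of the layer flips at each step. The rates rely on independent noise coordinates and on the absence of ties among active weights, and we have not determined them without these assumptions.
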